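\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thme}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\rL}{\rho_{\rm L}}
\newcommand{\fL}{\varphi_{\rm L}}
\newcommand{\gE}{\gamma_{\rm e}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\par\smallskip}

\begin{document}
\title{\LARGE\bf The Smallest Ultimate Tracking Error in a Gas Pipeline with Uncertain Demand: Exact for Linearized Flow and to First Order for Semilinear Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely the outlet pressure of an isothermal gas pipeline can be held at a setpoint by actuation and noise-free measurement at the inlet. The outlet flow varies as the output of a known, neutrally stable exosystem with unknown state, plus a disturbance bounded by an unknown constant $M$. For the linearized model, the smallest worst-case ultimate density error over all causal controllers is exactly $\gamma M$, where $\gamma$ is the outlet step response after one acoustic round trip. One controller attains this value for every $M$. Controllers that restore exact regulation whenever the disturbance stops, including the existing backstepping design, have a different optimal constant, which we also determine. It is close to $2\gamma$ if the exosystem has a slow mode. We then treat the semilinear model with Darcy--Weisbach friction. Here the demand, the initial state and the nominal input must respect one-sided limits set by a subsonic steady flow, but need not be close to equilibrium. Our controller keeps the flow subsonic and has ultimate error at most $\Gamma M+O(M^2)$, where $\Gamma$ is the peak round-trip response along the nominal flow. No causal controller that keeps the flow subsonic guarantees less than $\Gamma M-O(M^2)$.
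\end{abstract}

\section{Introduction}
A compressor at the inlet of a gas pipeline has to maintain the delivery pressure while consumption at the far end changes. Part of this change is cyclic and part is unpredictable. Rathnayake, Zlotnik, Tokareva and Diagne \cite{RZTD} model the first part by an exosystem and the second by a disturbance bounded by $M$. Building on Aamo's backstepping design \cite{Aamo}, they prove for the linearized isothermal Euler equations that the outlet density error is ultimately bounded by some constant $\bar M$ \cite[Thm.~2]{RZTD}. This leaves open how small $\bar M$ can be, and what can be guaranteed without linearization.

Related results include finite-time regulation \cite{Deutscher} and regulation with input-to-state estimates \cite{Lamare} for linear $2\times2$ hyperbolic systems. For nonlinear systems there are predictive output feedback designs \cite{SA,SAC}, which are global for globally Lipschitz semilinear systems and local for quasilinear ones. Feedforward control cancels a measured disturbance when the regulated output is at the actuated end \cite{BCH}. For gas flow, local stabilization with uncertain boundary data is studied in \cite{GS}, and periodic regimes of the semilinear model in \cite{ZB}. To our knowledge, none of these works identifies the smallest error attainable under a persistent unknown outlet disturbance.

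This paper gives three results on that error. All of them assume an exact model, a noise-free inlet measurement, and a known, neutrally stable exosystem with unknown state.
\begin{itemize}
\item For the linearized plant of \cite{RZTD}, the best $\bar M$ over all causal controllers is $\gamma M$, where $\gamma$ is a step response evaluated after one acoustic round trip. It is attained without knowledge of $M$ (Theorem~\ref{t1}).
\item For the same plant, the best constant among controllers that restore exact regulation when the disturbance stops is $\gamma+\gE$, with $\gE$ explicit (Theorem~\ref{t2}). In the example of \cite{RZTD}, it follows that the worst-case error of the backstepping controller is at least $1.9998$ times the optimum, for every stabilizing observer gain.
\item For the semilinear plant, the best bound is $\Gamma(s)M+O(M^2)$, where $\Gamma(s)$ is the counterpart of $\gamma$ along the nominal flow (Theorem~\ref{t3}). Instead of smallness of the cyclic demand $s$ and of the initial error, this result requires the one-sided limits of Assumption~\ref{a2}.
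\end{itemize}

Several of our tools come from elsewhere. Exchanging the roles of time and space is standard in nodal profile control \cite{GHS,Li} and in \cite{SA,SAC}. That a dead time leaves part of a disturbance response unchangeable is familiar from minimum-variance control \cite{Astrom}, and the duality in Theorem~\ref{t2} is that of $L^1$-optimal control \cite{DP,BP}. For discrete-time plants, Sokolov \cite{Sok85,Sok23} showed that estimating by the worst-case performance criterion can approach the performance of an informed controller without identifying the parameters. Our estimator follows this idea. Comparison principles are known for relaxation systems \cite{Natalini} and for friction-dominated gas flow \cite{MVZ}.

\section{Preliminaries}
We use the model of \cite{RZTD} for a level pipe of length $\ell$, diameter $D$ and friction factor $\lambda>0$, with convection neglected. The density $\rho$ and the mass flux $\varphi$ satisfy
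\begin{align}
\rho_t+\varphi_x&=0,&
\varphi_t+\sigma^2\rho_x&=-\frac{\lambda}{2D}\frac{\varphi|\varphi|}{\rho},\label{euler}\\
\rho(t,0)&=U(t),&
\varphi(t,\ell)&=q(t):=\fL+d(t),\label{bc}
\end{align}
for $x\in(0,\ell)$ and $t>0$. Here $\sigma$ is the speed of sound, $\sigma^2\rho$ the pressure, $U$ the control and $\fL>0$ the nominal demand. We write $T=\ell/\sigma$ for the acoustic travel time.

\begin{ass}\label{a1}
The demand variation is $d=s+\varepsilon$, where $s(t)=Ce^{At}X_0$, $\varepsilon\in C^1(\R_+)$ and $|\varepsilon|\le M$. The matrices $A,C$ are known, and $A$ is diagonalizable over $\mathbb C$ with spectrum on the imaginary axis. The quantities $X_0$, $\varepsilon$ and $M$ are unknown.
\end{ass}

Let $\cS$ be the finite-dimensional space of all signals $Ce^{At}X_0$, with $\|p\|=\sup_\R|p|$. It is invariant under time shifts. Its elements are analytic, so the supremum of $|p|$ over any interval of positive length is an equivalent norm. Since $e^{At}$ is a bounded group,
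\begin{equation}\label{rec}
e^{A\theta_j}\to I\quad\text{for some sequence }\theta_j\to\infty .
\end{equation}
In particular, the supremum of $|p|$ over any half-line equals $\|p\|$.

\subsection{Equilibrium}
The nominal steady flow has $\varphi\equiv\fL$ and
\begin{equation}\label{steady}
\rho_\star(x)=\sqrt{\rL^2+\frac{\lambda\fL^2}{\sigma^2D}(\ell-x)} .
\end{equation}
The outlet value $\rL$ is the setpoint. We take this flow to be subsonic, that is, $\rL>\fL/\sigma$.

\subsection{Canonical Form and Solutions}
Let $z=(w,v)$, where $w=\frac12(\rho+\varphi/\sigma)$ and $v=\frac12(\rho-\varphi/\sigma)$. As in \cite{RZTD}, the measurement is the wave arriving at the inlet, $y(t)=v(t,0)$. Choosing $U$ is then equivalent to choosing $W=U-y$, and \eqref{euler}--\eqref{bc} become
\begin{gather}
w_t+\sigma w_x=-F(z),\qquad v_t-\sigma v_x=F(z),\qquad
F(z)=\kappa\frac{(w-v)|w-v|}{w+v},\label{nl}\\
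w(t,0)=W(t),\qquad v(t,\ell)=w(t,\ell)-q(t)/\sigma,\label{bcw}
\end{gather}
with $\kappa=\lambda\sigma/(4D)$. The flow is subsonic with positive density exactly when $w,v>0$. There, in terms of the Mach number $m=(w-v)/(w+v)$,
\begin{equation}\label{der}
-F_v=\kappa|m|(2+m)\in[0,L],\qquad F_w=\kappa|m|(2-m)\in[0,L],\qquad L:=3\kappa .
\end{equation}
We extend $F$ to $\R^2$ as $F(\max\{w,0\},\max\{v,0\})$, with $F(0,0)=0$. The extension is nondecreasing in $w$, nonincreasing in $v$ and $L$-Lipschitz in each. It does not affect subsonic solutions.

A solution is a locally bounded Borel function, defined at every point, that satisfies the equations in integrated form along each characteristic. Inequalities between states are componentwise, and $\|z[t]\|$ is the supremum norm in $x$. We use two standard consequences of Picard iteration along characteristics (see \cite[Ch.~3]{Bressan} and \cite{SA}). They hold for every right-hand side in this paper.
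\begin{itemize}
\item[(F)] A bounded initial state and locally bounded $W,q$ determine a unique solution forward in time. The value $z(t,x)$ depends only on data at points $(t',x')$ with $|x-x'|\le\sigma(t-t')$.
\item[(S)] Both components of $z$ at one end of the pipe during $[t-T,t+T]$ determine a unique \emph{sideways} solution on the triangle that has this base and has its apex at the other end at time $t$. Bounded data on $\R$ thus determine a bounded solution on $\R\times[0,\ell]$.
\end{itemize}
In both cases the solution is Lipschitz, in the supremum norm, in the data and in any additive source. The constant depends only on $L,\sigma,\ell$ and, in (F), on the length of the time interval.

\subsection{Linearization}
Consider \eqref{bcw} together with
\begin{equation}\label{lin}
w_t+\sigma w_x=av-bw-f,\qquad v_t-\sigma v_x=bw-av+f,
\end{equation}
where $a(t,x),b(t,x)\in[0,L]$ and $f(t,x)$ are bounded Borel functions. We still call $\rho=w+v$ the density.

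The \emph{linearized plant} is the case $f=0$, $q=d$, with $(a,b)=(-F_v,F_w)$ evaluated on \eqref{steady}. All its variables are deviations from equilibrium. Up to positive weights on $w,v$ and a change of the space coordinate, it is the plant of \cite[Thm.~2]{RZTD}.

The difference $z^1-z^2$ of two solutions of \eqref{nl} also solves \eqref{lin}, with $f=0$ and
\begin{equation}\label{sec}
b=\frac{F(w^1,v^1)-F(w^2,v^1)}{w^1-w^2},\qquad
a=-\frac{F(w^2,v^1)-F(w^2,v^2)}{v^1-v^2}.
\end{equation}
Where a denominator vanishes, any value in $[0,L]$ may be used.

\begin{lem}\label{l1}
Let $z$ solve \eqref{lin}, \eqref{bcw} for $t\ge t_0$.
\begin{itemize}
\item[(i)] If $f=0$, $z[t_0]\ge0$, $W\ge0$ and $q\le0$, then $z\ge0$.
\item[(ii)] There are $c,\nu>0$, depending only on $L,\sigma,\ell$, such that
\[
\|z[t]\|\le ce^{-\nu(t-t_0)}\|z[t_0]\|+c\sup_{t_0\le\tau\le t}\big(|W(\tau)|+|q(\tau)|+\|f[\tau]\|\big).
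\]
\end{itemize}
\end{lem}
\begin{proof}
Absorb the terms $-bw$ and $-av$ into integrating factors. The integral equations then have nonnegative kernels, so all Picard iterates are nonnegative. This proves (i).

For (ii), first take a nonnegative solution with $f=0$, $W=0$ and $q=-\eta\le0$, and let $N(t)=\int_0^\ell\rho(t,x)\,dx$. Integrating both equations along their characteristics and adding gives the mass balance
\begin{equation}\label{mass}
N(t)=N(t_1)+\int_{t_1}^t(\eta-\sigma y)\,d\tau .
\end{equation}
Let $t>t_0+T$ and $t'=t-x/\sigma$. The same calculation to the right of the characteristic from $(t',0)$ to $(t,x)$ gives
\[
0\le\int_x^\ell\rho(t,x')\,dx'=N(t')+\int_{t'}^t\big[\eta(\tau)-2\sigma v(\tau,\sigma(\tau-t'))\big]d\tau .
\]
Along this characteristic, $w$ starts at zero and has derivative at most $Lv$. Hence
\begin{equation}\label{wb}
w(t,x)\le\frac{L}{2\sigma}\Big(N(t_1)+\int_{t_1}^t\eta\,d\tau\Big),\qquad t_0\le t_1\le t-T .
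\end{equation}
Now let $\eta=0$. For $0<\tau<T$, following the characteristics shows that
\[
y(t+\tau)\ge e^{-LT}v(t,\sigma\tau),\qquad y(t+T+\tau)\ge e^{-2LT}w(t,\ell-\sigma\tau).
\]
By \eqref{mass}, $N$ is nonincreasing and $N(t+2T)\le(1-e^{-2LT})N(t)$. By \eqref{wb} and the equation for $v$,
\[
\|z[t]\|\le(1+LT)\frac{L}{2\sigma}N(t-2T),\qquad t>t_0+2T .
\]
Split a general initial state into its positive and negative parts. It follows that the norm of every unforced solution is at least halved over some time $T_1=T_1(L,\sigma,\ell)$. By (F), the forcing contributes at most a constant times its supremum on each interval of length $T_1$. Summing a geometric series proves (ii).
\end{proof}

\subsection{The Response over One Round Trip}
Fix $a,b$ on $\R\times[0,\ell]$ and let $f=0$. For a bounded Borel signal $\eta$ and a time $t$, start \eqref{lin}, \eqref{bcw} from zero at time $t-2T$, with $W=0$ and $q=-\eta$. Define
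\begin{equation}\label{G}
(\cG\eta)(t)=\rho(t,\ell),\qquad g(t)=(\cG1)(t).
\end{equation}
For the linearized plant, $\cG$ commutes with time shifts and $g$ is a constant, which we denote by $\gamma$. Thus \emph{$\gamma$ is the rise in outlet density at time $2T$ after a unit drop in demand, with $W=0$}.

Let $\cZ(r,\eta)$ be the sideways solution with outlet density $r$ and outlet flux $\eta$. Let $\cI(r,\eta)$ be its $w$-component at $x=0$. By (S), $\cI(r,\eta)(t)$ depends on $(r,\eta)$ during $[t-T,t+T]$. Define
\begin{equation}\label{Q}
\cQ\eta=\cI(-\cG\eta,\eta),\qquad
\Delta_t=\{(\tau,x):0\le x\le\ell,\ |\tau-t+T|\le x/\sigma\}.
\end{equation}

\begin{lem}\label{l2}
The operators $\cG$ and $\cQ$ have the following properties.
\begin{itemize}
\item[(i)] If $\eta\ge0$, then $\eta(t)\le\sigma(\cG\eta)(t)\le\eta(t)+L\int_{t-2T}^t\eta\,d\tau$. For every $\eta$, $|(\cG\eta)(t)|\le g(t)\sup_{[t-2T,t]}|\eta|$.
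\item[(ii)] If $\cG'$ belongs to coefficients $a',b'$, then, with $c=c(L,\sigma,\ell)$,
\[
|(\cG\eta-\cG'\eta)(t)|\le c\,\sup|\eta|\,\sup_{\Delta_t}\big(|a-a'|+|b-b'|\big).
\]
\item[(iii)] $(\cQ\eta)(t)$ depends only on the values of $\eta$ on $[t-3T,t-T]$.
\end{itemize}
\end{lem}
\begin{proof}
Since $(\cG\eta)(t)=2w(t,\ell)+\eta(t)/\sigma$, the first claim in (i) follows from Lemma~\ref{l1}(i) and \eqref{wb} with $t_1=t_0=t-2T$. The second follows from positivity and linearity.

In (ii), the difference $z-z'$ of the two solutions solves \eqref{lin} with zero data and source $f=(b-b')w'-(a-a')v'$. By (F), $z'$ is bounded by $c\sup|\eta|$ and vanishes below $\Delta_t$, while sources above $\Delta_t$ do not influence the point $(t,\ell)$. This gives (ii).

By construction, $(\cQ\eta)(t)$ depends only on $\eta$ on $[t-3T,t+T]$. By linearity, it remains to show that it vanishes if $\eta=0$ on $(-\infty,t-T]$. For such $\eta$, let $z$ be zero up to time $t-T$ and be driven by $W=0$, $q=\eta$ afterwards. For each $\tau\le t+T$ we have $z[\tau-2T]=0$, so $\rho(\tau,\ell)=-(\cG\eta)(\tau)$. Uniqueness in (S) gives $(\cQ\eta)(t)=w(t,0)=0$.
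\end{proof}

\subsection{Problem Formulation}
The regulation error is $e(t)=\rho(t,\ell)-\rL$ for the semilinear plant, and the outlet density deviation for the linearized plant. A \emph{causal controller} is any rule that computes $W(t)$ from $y|_{[0,t]}$ and $W|_{[0,t)}$, such that the closed loop has exactly one solution on each interval $[0,t_1]$ for the initial states and demands under consideration. It may be nonlinear and time-varying. We seek the smallest bound on $\limsup_{t\to\infty}|e(t)|$ that is valid for all $|\varepsilon|\le M$. The obstruction is that no controller can react to the last $2T$ units of demand.

\begin{lem}\label{l3}
Fix a causal controller and an initial state for either plant. If two demands $d^1,d^2$ agree on $[0,t-2T]$, then
\[
e^1(t)-e^2(t)=-\big(\cG(d^1-d^2)\big)(t).
\]
For the semilinear plant, $\cG$ is formed with the coefficients \eqref{sec} of the two solutions.
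\end{lem}
\begin{proof}
Apply the input $W^1$ in open loop with the demand $d^2$. By (F), the measurement equals $y^1$ on $[0,t-T]$, so this is a closed-loop solution on that interval. By uniqueness, $W^2=W^1$ there. The difference $z^1-z^2$ vanishes at time $t-2T$, and inputs after time $t-T$ do not influence the point $(t,\ell)$. The claim now follows from \eqref{G}.
\end{proof}

\section{Optimal Regulation of Outlet Density}

\subsection{When the plant is linearized and the controller is arbitrary}\label{sA}
Solving sideways from the inlet data $(W,y)$, the controller recovers $d$ exactly on $[2T,t-T]$ at time $t$. The single value $W(t)$ is not needed, since its characteristic leaves the relevant triangles immediately. For $k\ge1$, select by any fixed rule a best uniform fit, and average the fits:
\begin{equation}\label{fit}
\pi_k\in\operatorname*{arg\,min}_{p\in\cS}\ \sup_{2T\le\tau\le(k+2)T}|d(\tau)-p(\tau)|,\qquad
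p_k=\frac1k\sum_{j=1}^k\pi_j .
\end{equation}
A minimizer exists because the supremum defines a norm on $\cS$. Let $W=0$ for $t<5T$, and
\begin{equation}\label{ctrl}
W(t)=\Phi^{p_k}(t)\ \text{ for }(k+4)T\le t<(k+5)T,\qquad
\Phi^p:=\cI(0,p)+\cQ(d-p).
\end{equation}
By Lemma~\ref{l2}(iii), only recovered values of $d$ are used. Along any solution the recovery is exact, so $W$ is determined by $d$. The closed loop is therefore well posed by (F).

\begin{thme}\label{t1}
Consider the linearized plant under Assumption~\ref{a1}, with any bounded initial state, any $s\in\cS$ and any $M\ge0$.
\begin{itemize}
\item[(a)] The controller \eqref{fit}--\eqref{ctrl} gives $\limsup_{t\to\infty}|e(t)|\le\gamma M$.
\item[(b)] For every causal controller, even one that knows $s$, $M$ and the initial state, there is a smooth $\varepsilon$ with $|\varepsilon|\le M$ and $\limsup_{t\to\infty}|e(t)|\ge\gamma M$.
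\end{itemize}
\end{thme}
\begin{proof}
We treat in turn I) the estimates, II) the upper bound, and III) the lower bound.

\step{I) The estimates become consistent and vary slowly}
The set $\cM=\{p\in\cS:\sup_{\tau\ge2T}|d(\tau)-p(\tau)|\le M\}$ is compact and convex, and it contains $s$. The minimum in \eqref{fit} is therefore at most $M$. Hence $(\pi_k)$ is bounded, and each of its cluster points lies in $\cM$. It follows that $\operatorname{dist}(\pi_k,\cM)\to0$. The distance to a convex set is a convex function, so
\begin{equation}\label{slow}
\operatorname{dist}(p_k,\cM)\to0,\qquad \|p_{k+1}-p_k\|=O(1/k).
\end{equation}
The estimates need not converge to $s$.

\step{II) The upper bound}
For $p\in\cM$, let $\eta^p=d-p$ on $[2T,\infty)$ and $\eta^p=0$ before. Put
\[
\hat z^p=\cZ(0,p)+\cZ(-\cG\eta^p,\eta^p).
\]
These solutions are bounded uniformly in $p\in\cM$. For $t\ge5T$, the solution $\hat z^p$ has input $\Phi^p$, outlet flux $d$ and outlet density $-\cG\eta^p$. By Lemma~\ref{l2}(i), $|\cG\eta^p|\le\gamma M$.

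Fix $\Theta>0$. For large $t$, let $P_t\in\cM$ be a point nearest to the estimate in use at time $t$. By \eqref{slow}, all estimates used during $[t-\Theta,t]$ are within $o(1)$ of $P_t$. The map $p\mapsto\Phi^p$ is Lipschitz in the supremum norm, so
\begin{equation}\label{frozen}
\sup_{[t-\Theta,t]}|W-\Phi^{P_t}|\to0\quad\text{as }t\to\infty .
\end{equation}
Since $W$ and $d$ are bounded, so is $z$, by Lemma~\ref{l1}(ii). Applying that lemma to $z-\hat z^{P_t}$ on $[t-\Theta,t]$ gives
\[
\limsup_{t\to\infty}\|z[t]-\hat z^{P_t}[t]\|\le c'e^{-\nu\Theta},
\]
with $c'$ independent of $\Theta$. Letting $\Theta\to\infty$ proves (a).

\step{III) The lower bound}
Take times $t_1\ge3T$ and $t_{k+1}\ge t_k+3T$. Let $\chi_k$ be smooth with values in $[0,1]$, supported in $[t_k-2T,t_k+T]$, and equal to one on $[t_k-2T+T/k,t_k]$. For any coefficients, Lemma~\ref{l2}(i) gives
\begin{equation}\label{cut}
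0\le\big(\cG(1-\chi_k)\big)(t_k)\le\frac{LT}{\sigma k}.
\end{equation}
Set $\varepsilon_0=0$. Given $\varepsilon_{k-1}$, let $e^\pm$ be the errors for the disturbances $\varepsilon_{k-1}\pm M\chi_k$. By Lemma~\ref{l3},
\[
e^-(t_k)-e^+(t_k)=2M(\cG\chi_k)(t_k)\ge2M\Big(\gamma-\frac{LT}{\sigma k}\Big).
\]
Let $\varepsilon_k$ be the choice with the larger $|e^\pm(t_k)|$. The limit $\varepsilon$ is smooth and bounded by $M$, and it agrees with $\varepsilon_k$ on $[0,t_k]$. Thus $|e(t_k)|\ge\gamma M-O(1/k)$, which proves (b).
\end{proof}

\begin{rmk}
This proof does not use \eqref{rec}. Theorem~\ref{t1} therefore holds for an arbitrary pair $(A,C)$ if $\cS$ is taken to be the space of its outputs that are bounded on $[0,\infty)$, extended by zero to negative times.
\end{rmk}

\subsection{When exact regulation must be restored after the disturbance stops}
We stay with the linearized plant. Call a causal controller \emph{recovering} if $e(t)\to0$ whenever $d$ coincides with an element of $\cS$ for all large $t$. The controller of \cite[Thm.~2]{RZTD} is recovering for every observer gain allowed there. Indeed, the proof of that theorem shows that the observer errors, and with them $e$, tend to zero once $\varepsilon$ vanishes. Define
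\begin{equation}\label{ge}
\gE=\max\{(\cG p)(0):p\in\cS,\ \|p\|\le1\}.
\end{equation}

To construct a recovering controller, let $E$ be the convex hull of the functionals $p\mapsto\pm p(-\tau)$, $\tau\ge2T$, on $\cS$. Its support function is $\|p\|$, so its closure is the dual unit ball. As $E$ is convex and the dimension is finite, $E$ contains the open unit ball. For each $\delta>0$ there are thus finitely many $\alpha_j\in\R$ and $\tau_j\ge2T$ with
\begin{equation}\label{rep}
(\cG p)(0)=\sum_j\alpha_jp(-\tau_j)\quad(p\in\cS),\qquad\sum_j|\alpha_j|\le\gE+\delta .
\end{equation}
If $e^{At}$ is periodic, then $E$ is compact and we can take $\delta=0$. For $t\ge3T+\max_j\tau_j$, choose
\begin{equation}\label{ctrl2}
W=\cI(r,0)+\cQ d,\qquad r(t)=\sum_j\alpha_jd(t-\tau_j),
\end{equation}
and let $W=0$ before. Since $\tau_j\ge2T$, this linear law uses $d$ only on $[2T,t-T]$.

\begin{thme}\label{t2}
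Consider the linearized plant under Assumption~\ref{a1}, with any bounded initial state, any $s\in\cS$ and any $M\ge0$.
\begin{itemize}
\item[(a)] The controller \eqref{ctrl2} is recovering and gives $\limsup_{t\to\infty}|e(t)|\le(\gamma+\gE+\delta)M$.
\item[(b)] For every recovering controller there is a smooth $\varepsilon$ with $|\varepsilon|\le M$ and $\limsup_{t\to\infty}|e(t)|\ge(\gamma+\gE)M$.
\item[(c)] If $\cos\omega t\in\cS$ and $0\le\omega T\le\pi/2$, then $\gamma\cos(\omega T)\le\gE\le\gamma$.
\end{itemize}
\end{thme}
\begin{proof}
We prove the three claims in order.

\step{I) The upper bound}
Extend $d$ by zero to negative times. For large $t$, the solution $\cZ(r-\cG d,d)$ has the same input and outlet flux as the plant. Lemma~\ref{l1}(ii) gives $e-(r-\cG d)\to0$. By \eqref{rep} and shift invariance, the contribution of $s$ cancels:
\[
(r-\cG d)(t)=\sum_j\alpha_j\varepsilon(t-\tau_j)-(\cG\varepsilon)(t).
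\]
Hence $\limsup|e|\le(\gamma+\gE+\delta)\limsup|\varepsilon|$ for every decomposition $d=s+\varepsilon$. This proves both statements in (a).

\step{II) The lower bound}
Choose $p\in\cS$ with $\|p\|\le M$ and $(\cG p)(0)=\gE M$. With cutoffs as in \eqref{cut} and times still to be chosen, set
\[
\varepsilon_k=-p+(M+p)\sum_{j\le k}\chi_j,\qquad k\ge0,
\]
and let $e_k$ be the resulting error. At each time, $\varepsilon_k$ is a convex combination of $-p$ and $M$, so $|\varepsilon_k|\le M$. The demand $s+\varepsilon_{k-1}$ eventually equals $s-p\in\cS$, so $e_{k-1}(t)\to0$. By \eqref{rec} we can therefore choose $t_k$, as large as required, with
\[
|e_{k-1}(t_k)|\le1/k,\qquad(\cG p)(t_k)\ge\gE M-1/k .
\]
Lemma~\ref{l3} and \eqref{cut} give
\[
|e_k(t_k)|\ge\big(\cG((M+p)\chi_k)\big)(t_k)-\frac1k\ge(\gamma+\gE)M-\frac2k-\frac{2MLT}{\sigma k}.
\]
The limit of the $\varepsilon_k$ proves (b).

\step{III) The size of $\gE$}
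Lemma~\ref{l2}(i) gives $\gE\le\gamma$. The signal $\cos\omega(t+T)$ lies in $\cS$ and is at least $\cos\omega T$ on $[-2T,0]$. Positivity of $\cG$ gives the other inequality.
\end{proof}

\begin{rmk}\label{r2}
When $\gE>0$, the optimum in Theorem~\ref{t1} has two unavoidable costs. By Theorem~\ref{t2}(b), a controller that attains it is not recovering. Also, no controller approaches it uniformly over all demands. To see this, fix any time $t_k\ge3T$ and shift $p$ so that $(\cG p)(t_k)=\gE M$. The demands $\pm(M+p)\chi_k$ satisfy Assumption~\ref{a1} with $s=\pm p$. By Lemma~\ref{l3}, one of them gives $|e(t_k)|\ge(\gamma+\gE)M-O(1/k)$.
\end{rmk}

\subsection{When the friction term is not linearized}
We return to \eqref{nl}--\eqref{bcw}. For $p\in\cS$, let $z^p$ be the sideways solution with outlet density $\rL$ and outlet flux $\fL+p$, and let $W^p(t)=w^p(t,0)$. We call $z^s$ the nominal flow. By (S), if $\varepsilon=0$ and $e\to0$, then necessarily $W-W^s\to0$.

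The designer chooses a demand limit $\bar q>0$ and a density $\underline\rho_{\rm L}>\bar q/\sigma$. Let $\underline z=(\underline w,\underline v)$ be the steady flow \eqref{steady} with $(\underline\rho_{\rm L},\bar q)$ in place of $(\rL,\fL)$. Denote its density by $\underline\rho$ and put $\underline W=\underline w(0)$.

\begin{ass}\label{a2}
The demand, the initial state and the nominal input satisfy
\[
\fL+\sup_ts(t)+M\le\bar q,\qquad
\rho(0,x)\ge\underline\rho(x)+\frac{|\varphi(0,x)-\bar q|}{\sigma},\qquad
\inf_tW^s(t)>\underline W,
\]
and the initial state is bounded.
\end{ass}

The second inequality says that $z[0]\ge\underline z$. Section~\ref{ex} verifies the assumption for the example of \cite{RZTD}.

Let $\Omega=[c_0,\infty)^2$, where $c_0=\frac12\min\underline v>0$. By \eqref{der}, $\nabla F$ is Lipschitz on $\Omega$. Let $(a^p,b^p)$ be $(-F_v,F_w)$ evaluated at the nearest point of $\Omega$ to $z^p(t,x)$. Let $\cG^p,g^p,\cZ^p,\cQ^p$ be formed with these coefficients, and define
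\begin{equation}\label{Gam}
\Gamma(s)=\sup_{t\in\R}g^s(t).
\end{equation}
Recover $d$ by solving \eqref{nl} sideways from the inlet, and compute $p_k$ by \eqref{fit}. For $t<5T$, let $W$ be any constant not less than $\underline W$. Afterwards, choose
\begin{equation}\label{ctrl3}
W(t)=\max\{\underline W,\Phi^{p_k}(t)\}\ \text{ for }(k+4)T\le t<(k+5)T,\qquad
\Phi^p:=W^p+\cQ^p(d-p).
\end{equation}
This is a causal controller for the reasons given in Section~\ref{sA}. It uses neither $s$, nor $M$, nor the initial state.

\begin{thme}\label{t3}
Consider the semilinear plant under Assumptions~\ref{a1} and~\ref{a2}. There is a constant $c$, independent of $M$, $\varepsilon$ and the initial state, for which the following hold.
\begin{itemize}
\item[(a)] Under \eqref{ctrl3}, the solution exists for all $t\ge0$, is bounded, and satisfies $z\ge\underline z$. In particular, it is a subsonic solution of \eqref{euler}--\eqref{bc}. Moreover,
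\[
\limsup_{t\to\infty}|\rho(t,\ell)-\rL|\le\Gamma(s)M+cM^2 .
\]
If $M=0$, then $\|z[t]-z^s[t]\|\to0$ exponentially.
\item[(b)] For every causal controller that keeps the flow subsonic, even one that knows $s$, $M$ and the initial state, there is a smooth $\varepsilon$ with $|\varepsilon|\le M$ and
\[
\limsup_{t\to\infty}|\rho(t,\ell)-\rL|\ge\Gamma(s)M-cM^2 .
\]
\end{itemize}
\end{thme}
\begin{proof}
We establish I) that the flow stays subsonic, II) the upper bound, and III) the lower bound. The constants $c$ and $M_0>0$ below depend only on the pipe parameters, on $c_0$ and on $\inf W^s-\underline W$. The value of $c$ may increase from line to line.

\step{I) The flow stays subsonic}
By (S), $|z^p-z^{p'}|\le c\|p-p'\|$, and the same bound holds for the coefficients $a^p,b^p$. Lemma~\ref{l2}(ii) and (S) then show that $\cG^p$, $\cZ^p$ and $\cQ^p$ are uniformly bounded operators in the supremum norm and are Lipschitz in $p$. Hence $p\mapsto\Phi^p$ is Lipschitz on bounded sets.

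Part I of the proof of Theorem~\ref{t1} applies unchanged, so $(p_k)$ and $W$ are bounded. The solution is global by (F). Apply Lemma~\ref{l1} to $z-\underline z$, using \eqref{sec}. Since $W\ge\underline W$, $q\le\bar q$ and $z[0]\ge\underline z$, the solution is bounded and $z\ge\underline z>0$.

We also have $z^s\ge\underline z$. Indeed, the solution that starts from $\underline z$ at time $t_0$, with input $W^s$ and demand $\fL+s$, stays above $\underline z$ by Lemma~\ref{l1}(i). By Lemma~\ref{l1}(ii), it tends to $z^s$ at each fixed time as $t_0\to-\infty$. Thus $z^s$ lies in $\Omega$, at distance at least $c_0$ from its boundary.

\step{II) The upper bound}
For $p\in\cM$ we have $\|p-s\|\le2M$. With $\eta^p$ as before, put
\[
\zeta^p=\cZ^p(-\cG^p\eta^p,\eta^p),\qquad\hat z^p=z^p+\zeta^p .
\]
Part I gives
\begin{equation}\label{close}
|\zeta^p|+|z^p-z^s|+|g^p-g^s|\le cM .
\end{equation}
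For $t\ge5T$, the function $\hat z^p$ has input $\Phi^p$ and outlet flux $q$. Its outlet density differs from $\rL$ by
\begin{equation}\label{out}
|\cG^p\eta^p|\le g^pM\le\Gamma(s)M+cM^2 .
\end{equation}

By \eqref{close}, there is $M_0>0$ such that $M\le M_0$ implies $z^p,\hat z^p\in\Omega$ and $\Phi^p\ge\underline W$ for all $p\in\cM$. Suppose first that $M\le M_0$. Then $\hat z^p$ solves \eqref{nl} with $F(\hat z^p)-R^p$ in place of $F(\hat z^p)$, where
\[
R^p=F(z^p+\zeta^p)-F(z^p)-\nabla F(z^p)\cdot\zeta^p,\qquad|R^p|\le cM^2 .
\]
Consequently $z-\hat z^p$ solves \eqref{lin} with coefficients \eqref{sec} and $f=R^p$. The map $\max\{\underline W,\cdot\}$ is $1$-Lipschitz and fixes $\Phi^{P_t}$, so \eqref{frozen} still holds. Lemma~\ref{l1}(ii) on $[t-\Theta,t]$ gives
\[
\limsup_{t\to\infty}\|z[t]-\hat z^{P_t}[t]\|\le c'e^{-\nu\Theta}+cM^2 ,
\]
with $c'$ independent of $\Theta$. Letting $\Theta\to\infty$ and using \eqref{out} gives the bound in (a).

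Suppose next that $M>M_0$. From \eqref{slow}, \eqref{close} and $W^s\ge\underline W$ we get $\limsup|W-W^s|\le cM$. Lemma~\ref{l1}(ii), applied to $z-z^s$, yields $\limsup|e|\le cM\le(c/M_0)M^2$.

Finally, if $M=0$, then $\pi_k=s$ for every $k$. So $W=W^s$ for $t\ge5T$, and Lemma~\ref{l1}(ii) gives exponential convergence.

\step{III) The lower bound}
By \eqref{rec} and the Lipschitz dependence on $p$, we have $g^s(t+\theta_j)=g^{s(\cdot+\theta_j)}(t)\to g^s(t)$ for each $t$. We can therefore choose the times in \eqref{cut} so that $g^s(t_k)\to\Gamma(s)$.

Let $M\le M_0$ and $\varepsilon_0=0$. Given $\varepsilon_{k-1}$, let $z^\pm$ be the closed-loop solutions for $\varepsilon_{k-1}\pm M\chi_k$, and put
\[
E_k=\max_\pm\ \sup_{[t_k-2T,t_k]}|e^\pm| .
\]
Let $\varepsilon_k$ be a choice that attains the maximum. We claim that
\begin{equation}\label{Ek}
E_k\ge M\Big(g^s(t_k)-\frac{LT}{\sigma k}-cM\Big).
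\end{equation}
This is clear if $E_k>\Gamma(s)M$. Otherwise, since $\Gamma(s)\le(1+2LT)/\sigma$, the outlet data of both $z^\pm$ are within $cM$ of those of $z^s$ on $[t_k-2T,t_k]$. By (S), $|z^\pm-z^s|\le cM$ on $\Delta_{t_k}$, whatever the controller has done.

After decreasing $M_0$ if necessary, the rectangle with opposite corners $z^+(\tau,x)$ and $z^-(\tau,x)$ lies in $\Omega$ for all $(\tau,x)\in\Delta_{t_k}$. In \eqref{sec}, use the values $a^s,b^s$ where a denominator vanishes. By the mean value theorem, these coefficients are within $cM$ of $(a^s,b^s)$ on $\Delta_{t_k}$. Lemmas~\ref{l3} and~\ref{l2}(ii) give
\[
2E_k\ge e^-(t_k)-e^+(t_k)\ge2M\big((\cG^s\chi_k)(t_k)-cM\big).
\]
With \eqref{cut}, this proves \eqref{Ek}. The limit of the $\varepsilon_k$ proves (b) for $M\le M_0$. For $M>M_0$, the bound is trivial once $c\ge(1+2LT)/(\sigma M_0)$.
\end{proof}

\subsection{Explicit bounds on the optimal gain}
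Let $I_0,I_1$ be the modified Bessel functions, and set
\[
B(h)=e^{-h}\big[(1+2h)I_0(h)+2hI_1(h)\big].
\]
Then $B(0)=B'(0)=1$ and $B''(h)=-e^{-h}I_1(h)/h$. Also, $B(h)\sim\sqrt{8h/\pi}$ as $h\to\infty$. The next estimate applies to both $\gamma$ and $\Gamma(s)$.

\begin{prop}\label{p1}
Let $a,b$ be continuous with values in $[\mu_-,\mu_+]\subset[0,L]$. Put $h=(\mu_++\mu_-)T$ and $\vartheta=(\mu_+-\mu_-)T$. Then, for all $t$,
\[
B(h)-\vartheta\le\sigma g(t)\le B(h)+\vartheta+\vartheta^2/4 .
\]
\end{prop}
\begin{proof}
Shift time so that the step in \eqref{G} starts at zero, and let $\xi=(\ell-x)/\sigma$. Extend $a,b$ constantly in $\xi$ beyond $T$, and solve on the half-line $\xi\ge0$. The solution vanishes for $\xi\ge t$, so its outlet density up to time $2T$ is unchanged. By Picard iteration it is nonnegative, exponentially bounded, and continuous for $0\le\xi<t$.

Let $(a_0,b_0)$ be $(\mu_+,\mu_-)$ or $(\mu_-,\mu_+)$. Then $f=(b-b_0)w+(a_0-a)v$ is nonnegative in the first case and nonpositive in the second. With $\mu=(a_0+b_0)/2$, $\delta=(a_0-b_0)/2$ and $J=v-w$,
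\[
\rho_t+J_\xi=0,\qquad J_t+\rho_\xi=-2\mu J-2\delta\rho+2f,\qquad J|_{\xi=0}=1/\sigma .
\]
Take Laplace transforms in time with a large real variable $u$. Put $\beta=\sqrt{a_0b_0}$ and $\Lambda=\sqrt{(u+\mu)^2-\beta^2}$. The function $Y=\hat\rho-(\Lambda+\delta)\hat J/u$ is bounded in $\xi$ and satisfies $Y_\xi=(\Lambda-\delta)Y+2\hat f$. Therefore
\begin{equation}\label{lap}
\hat\rho|_{\xi=0}=\frac{\Lambda+\delta}{\sigma u^2}-2\int_0^\infty e^{-(\Lambda-\delta)\xi}\hat f\,d\xi .
\end{equation}
We have $\Lambda=u+\mu-\hat n_\beta$, where $n_\beta(t)=\beta e^{-\mu t}I_1(\beta t)/t\ge0$. Thus $e^{-\Lambda\xi}=e^{-(u+\mu)\xi}\sum_k(\xi\hat n_\beta)^k/k!$ is the transform of a positive measure. Inverting \eqref{lap}, we find that $\sigma\rho|_{\xi=0}$ is at most
\[
G(t)=1+(\mu+\delta)t-\int_0^t(t-\tau)n_\beta(\tau)\,d\tau
\]
in the first case, and at least $G(t)$ in the second. Replacing $n_\beta$ by $n_\mu$ turns $G(t)$ into $B(\mu t)+\delta t$. Moreover,
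\[
0\le n_\mu(\tau)-n_\beta(\tau)=e^{-\mu\tau}\int_\beta^\mu rI_0(r\tau)\,dr\le\delta^2/2 .
\]
Hence $0\le G(t)-B(\mu t)-\delta t\le\delta^2t^2/4$. At $t=2T$ we have $\mu t=h$ and $\delta t=\pm\vartheta$, which gives both bounds.
\end{proof}

\section{Numerical Example}\label{ex}
We evaluate the bounds for the data of \cite{RZTD}. No closed-loop simulation is involved. In SI units, $\lambda=0.011$, $\sigma=378$, $D=0.5$, $\ell=25\times10^3$, $\fL=289$ and $\rho_\star(0)=46$. The cyclic demand is $s(t)=(0.6\fL/2\pi)\sin\omega t\approx27.6\sin\omega t$, with a period of six hours. Then $T\approx66.14$, $\kappa=2.079$, $\rL\approx42.36$ and $\omega\approx2.91\times10^{-4}$.

\subsection{When the plant is linearized}
By \eqref{der}, the coefficients lie in $[0.0685,0.0758]$. So $h\approx9.544$, $\vartheta\approx0.483$ and $B(h)\approx4.995$. Proposition~\ref{p1} and Theorem~\ref{t2}(c) give
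\[
4.5<\sigma\gamma<5.6,\qquad\gamma+\gE>1.9998\,\gamma .
\]
For $M=21$, the controller \eqref{ctrl} guarantees an ultimate error below $0.32$~kg/m$^3$. The worst case for the controller of \cite{RZTD} exceeds $0.49$~kg/m$^3$, for every stabilizing observer gain.

The disturbance simulated in \cite{RZTD} is $\varepsilon=0.001s^3$, which has amplitude about $21$. Since $4\sin^3\theta=3\sin\theta-\sin3\theta$, this demand lies within $5.26$ of $\cS$. Theorem~\ref{t1}(a) holds for every decomposition of $d$, so the ultimate error for this demand is below $0.08$~kg/m$^3$.

\subsection{When the friction term is not linearized}
Choose $\bar q=1.5\fL$ and $\underline\rho_{\rm L}=2$. Then $\underline\rho\le26.98$ and $\underline W<14.1$. The first two inequalities of Assumption~\ref{a2} hold for all $M\le116$ and all bounded initial states with $\rho\ge28.2$ and $0\le\varphi\le3\fL$.

We check the third by Cauchy's method of majorants. With $\xi=(\ell-x)/\sigma$ and $\psi=\varphi/\sigma>0$, the sideways equations are
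\[
\psi_\xi=\rho_t,\qquad\rho_\xi=\psi_t+2\kappa\psi^2/\rho .
\]
At $\xi=0$ we have $\rho=\rL$ and $0.69\le\psi\le0.84$. Fix $t_0$, let $\psi_0$ be the outlet value of $\psi$ at $t_0$, and expand $(\psi-\psi_0,\rho-\rL)$ in powers of $(t-t_0,\xi)$. A majorant system for this pair is
\[
P_\xi=R_t,\qquad R_\xi=P_t+\frac{2\kappa(0.84+P)^2}{\rL-R}.
\]
It is solved by $P=\Psi(t-t_0+16\xi)-0.84$ and $R=16P$, where
\[
255\,\Psi'=\frac{2\kappa\Psi^2}{\rL-16(\Psi-0.84)},\qquad\Psi(0)=0.84 .
\]
The $n$th Taylor coefficient of $\Psi$ is at least $0.84\,\omega_1^n$, where $\omega_1=1.68\kappa/(255\rL)>\omega$. So $(P,R)$ also majorizes the outlet data.

Separation of variables shows that $\Psi$ reaches $1.4$ only at an argument greater than $1120$, whereas $16T<1059$. Its coefficients are nonnegative, so by Pringsheim's theorem its series converges up to $16T$. The series for $(\psi,\rho)$ therefore converges on the triangle $|t-t_0|\le T-\xi$, with $|\psi-\psi_0|\le0.56$ and $|\rho-\rL|\le8.96$. This solution is subsonic with $\psi>0$, so it equals $z^s$ by (S). Hence $W^s(t_0)>16.7>\underline W$ for every $t_0$, and Theorem~\ref{t3} applies to the scenario of \cite{RZTD}.

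\section{Conclusions}
For the linearized pipeline, the unspecified bound of \cite{RZTD} can be replaced by $\gamma M$, and no causal inlet controller guarantees less. Requiring recovery of exact regulation changes the optimal constant to $\gamma+\gE$, which is nearly $2\gamma$ for slow demand cycles. For the semilinear pipeline, under one-sided limits on the demand, the initial state and the nominal input, the optimal bound is $\Gamma(s)M+O(M^2)$. We have not determined the second-order term or evaluated its constant. Model errors, measurement noise, the convective term and pipeline networks are not covered by these results.

\end{document}
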